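# The Largest Gap between Online and Offline Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two learners that predict the labels of $n$ given instances. The *on-line* learner discovers the order of the instances as they arrive, while the *off-line* learner is told the order beforehand. Ben-David, Kushilevitz and Mansour (1997) asked for the exact relationship between their worst-case mistake bounds. The largest possible ratio was known to lie between $\Omega(\sqrt{\log n})$ and about $\log n$. We show that it is $\frac12\log n\pm O(\log\log n)$, which improves both estimates.

More generally, we determine the largest on-line mistake bound of a class whose off-line bound is at most $w$. It is $\Theta(\min\{w^2,\,w\log(2n/w)\})$ for all $w\le n$, and it is asymptotic to $w\cdot\min\{\frac12\log n,\,\log(n/w)\}$ whenever $\log n\ll w\ll n$. In particular, the separation of $d$ versus $O(\sqrt d)$ mistakes, previously obtained with about $2^d$ instances, occurs with the optimal number $2^{\Theta(\sqrt d)}$ of instances.

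**Keywords:** On-Line Learning, Transductive Learning, Mistake-Bound, Labeled Trees

## 1. Introduction

In the *mistake-bound* model (Littlestone, 1988), a learner predicts the labels of instances one after the other and is charged for each error. The labels come from an unknown member of a known concept class. Ben-David, Kushilevitz and Mansour (1997) proposed to measure how much of this charge is due to not knowing which instances come next. They fix a set $S$ of $n$ instances, known to the learner, and compare, among others, the following models:

- The *on-line* model, where an adversary reveals the elements of $S$ one at a time, in an order of its choice.
- The *worst sequence off-line* model, now usually called *transductive*, where the adversary must announce the entire order before the first prediction.

Let $M_{\text{on-line}}\ge M_{\text{worst}}$ be the optimal mistake bounds in these models. Ben-David et al. proved that $M_{\text{worst}}=\Omega(\sqrt{\log M_{\text{on-line}}})$, found classes in which the ratio of the two bounds is $3/2$, and left the exact relationship open. Hanneke, Moran and Shafer (2023) raised the lower bound to $\Omega(\log M_{\text{on-line}})$. Chase, Hanneke, Moran and Shafer (2025) raised it to $\Omega(\sqrt{M_{\text{on-line}}})$ and constructed classes that attain it.

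This gives the order of magnitude of the gap when the number of instances is unlimited. However, the class of Chase et al. with $M_{\text{on-line}}=d$ has about $2^d$ instances,¹ so its ratio $M_{\text{on-line}}/M_{\text{worst}}$ is of order $\sqrt{\log n}$. This is also the separation recorded in the recent study of Hanneke and Shaeiri (2026). In the other direction, a counting argument of Ben-David et al. bounds the ratio by about $\log n$. To our knowledge, neither estimate has been improved.

We show that neither estimate is the truth, and we determine the relationship for every $n$. Let $D(n,w)$ be the largest value of $M_{\text{on-line}}$ among classes on $n$ instances with $M_{\text{worst}}\le w$.

- Every class satisfies
$$M_{\text{worst}}\ \ge\ \frac{M_{\text{on-line}}}{\frac12\log n+\frac32\log\log(n+1)+6},$$
and the denominator is optimal up to an additive $O(\log\log n)$ (Theorems 5 and 6).
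- If $w/\log n\to\infty$ and $n/w\to\infty$, then (Theorem 7)
$$D(n,w)=(1+o(1))\cdot w\cdot\min\left\{\tfrac12\log n,\ \log\frac nw\right\}.$$
In this range the counting bound $w\log(en/w)$ is therefore asymptotically exact for $w\ge\sqrt n$, and is twice too large for $w=n^{o(1)}$.
- For all $1\le d\le n$, the smallest value of $M_{\text{worst}}$ among classes on $n$ instances with $M_{\text{on-line}}=d$ is (Theorem 8 and Corollary 1)
$$\Theta\left(\sqrt d+\frac d{\log(2n/d)}\right).$$
The result of Chase et al. is the case $n\ge 2^d$. In this item the lower bound combines known results, and the matching classes are new.

The following informal picture explains the role of $\sqrt n$. Label a complete tree of depth $d$ by random elements of $S$. For each branch, take a function that follows the branch and is $1$ on each other element with probability $p$. The learner has to discover $d$ bits. A mistake off the branch reveals about $\log(1/p)$ bits, and one is due about every $1/p$ steps. An announced stretch of $1/p$ instances labels only a $1/(pn)$ fraction of the nodes, so the adversary must commit to about $\log(pn)$ bits of the branch in order to reach one of them. The two prices are equal when $p=1/\sqrt n$. We prove that an off-line learner can collect essentially this price, and that no class allows a substantially higher one.

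The sparse random values off the branch come from Chase et al. (2025), as does the plan of following a small family of experts until few candidates remain. In their tree every node is a separate instance. In ours an instance labels a huge number of nodes, and the main work is to control this reuse. For the general inequality, we adapt Pajor's (1985) proof of Sauer's Lemma to trees that query whole sets of instances. Other ways of extracting level-by-level structure from a tree appear in (Walker, 2022) and (Hanneke & Shaeiri, 2026).

Section 2 gives the definitions and the known results that we use. Section 3 proves two lemmas on labeled trees. Section 4 presents the construction and the general inequality, and Section 5 combines them.

## 2. The Model

### 2.1. Basic Definitions

Let $S$ be a set of $n$ elements and let $\mathcal C$ be a nonempty class of functions $S\to\{0,1\}$. Learners are deterministic, $\log$ is to base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

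In each step, a learner is shown an element of $S$, predicts its label, and is told the value of the target function $c\in\mathcal C$ on it. An *on-line* algorithm knows only $S$, $\mathcal C$ and the past. We denote by $M_{\text{on-line}}(S,\mathcal C)$ the least number of mistakes that it can guarantee over all orders and all targets. An *off-line* algorithm also receives the sequence $\sigma$ of elements in advance, and $M(\sigma,\mathcal C)$ is the least number of mistakes that it can guarantee over all targets. The maximum of $M(\sigma,\mathcal C)$ over the orderings of $S$ is $M_{\text{worst}}(S,\mathcal C)$.

We allow sequences that repeat or omit elements. These also satisfy $M(\sigma,\mathcal C)\le M_{\text{worst}}(S,\mathcal C)$, because a repeated element need not cost a mistake and appending the omitted elements cannot help the learner. None of the measures increases when we pass to a subclass.

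For integers $1\le w\le n$, define
$$D(n,w)\triangleq\max\{M_{\text{on-line}}(S,\mathcal C): M_{\text{worst}}(S,\mathcal C)\le w\},\qquad G(n)\triangleq\max_{|\mathcal C|\ge2}\frac{M_{\text{on-line}}(S,\mathcal C)}{M_{\text{worst}}(S,\mathcal C)}.$$
Adding elements on which all the functions vanish changes neither mistake bound. Hence $D(n,w)$ is nondecreasing in $n$, and the class of all functions on $w$ elements shows that $D(n,w)\ge w$.

The nodes of the complete binary tree of depth $d$ are the binary strings of length at most $d$. We write $|u|$ for the length of $u$, $v\preceq u$ if $v$ is a prefix of $u$, and $v\prec u$ if it is a proper prefix. A *labeling* assigns an element $x_u\in S$ to every internal node $u$. The class $\mathcal C$ *shatters* the labeled tree if for every leaf $b\in\{0,1\}^d$ there is a function $c_b\in\mathcal C$ with
$$c_b(x_u)=b_{|u|+1}\quad\text{for all }u\prec b.\tag{1}$$
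These $2^d$ functions are necessarily distinct.

### 2.2. Known Relations between the Measures

We write $\binom m{\le w}=\sum_{i=0}^w\binom mi$. For $1\le w\le m$, this is at most $(em/w)^w$ and at most $(m+1)^w$.

THEOREM 1 (Littlestone, 1988) *$M_{\text{on-line}}(S,\mathcal C)$ is the largest depth of a labeled complete tree shattered by $\mathcal C$. In particular, it is at most $\log|\mathcal C|$.*

THEOREM 2 (Ben-David et al., 1997, Section 4.3) *If $M_{\text{worst}}(S,\mathcal C)\le w$, then $M_{\text{on-line}}(S,\mathcal C)\le\log\binom n{\le w}$.*

THEOREM 3 (Chase et al., 2025) *For all $S$ and $\mathcal C$, $M_{\text{on-line}}(S,\mathcal C)=O(M_{\text{worst}}(S,\mathcal C)^2)$.*

Theorem 3 is used only in Section 5.2.

### 2.3. Relation to Experts with One-Sided Error

A *false negative* is a prediction of 0 when the label is 1, and a *false positive* is the opposite mistake. The next lemma is the Weighted Majority argument (Littlestone & Warmuth, 1994) with an unbalanced threshold. Trade-offs between the two kinds of mistakes go back to (Helmbold, Littlestone & Long, 1992). What matters for us is that the coefficient of $k$ is close to 1.

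LEMMA 1 *Suppose that there are $H$ off-line algorithms for $\sigma$, called experts, such that on every target in $\mathcal C$ one of them makes no false positives and at most $k$ false negatives. Then, for all $0<\epsilon\le1$,*
$$M(\sigma,\mathcal C)\le(1+\epsilon)k+\frac5\epsilon\log H.$$

**Proof:** Let $\eta=\epsilon/4$, and give each expert weight 1. An expert's weight is set to 0 after a false positive and is multiplied by $1-\eta$ after a false negative. We predict 1 if and only if the experts predicting 1 hold at least an $\eta/(1+\eta)$ fraction of the weight.

If we make a false positive, at least this fraction of the weight disappears. If we make a false negative, at least a $1/(1+\eta)$ fraction of the weight is multiplied by $1-\eta$. In both cases the total is multiplied by at most $1/(1+\eta)$. Thus our number of mistakes $M$ satisfies $(1-\eta)^k\le H(1+\eta)^{-M}$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-\eta)\le\eta/(1-\eta)$, we get
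$$M\le\frac{1+\eta}{1-\eta}\,k+\frac{1+\eta}\eta\ln H,$$
which implies the claim. ■

## 3. Labeled Trees

This section develops one tool for each direction. The first bounds the size of a class that is easy to learn off-line. The second shows that a randomly labeled tree has few exceptional branches.

### 3.1. Trees Labeled by Blocks

Let $\mathcal B=(B_1,\dots,B_m)$ be a list of subsets of $S$, called *blocks*. They may overlap, coincide or be empty. A *$\mathcal B$-tree* for a class $V$ is a binary tree whose leaves correspond bijectively to the functions of $V$. Each internal node has two children and carries an index in $\{1,\dots,m\}$, subject to the following conditions:

- The indices strictly increase along every branch.
- At a node with index $j$, two functions below the node have the same restriction to $B_j$ if and only if they lie below the same child.

LEMMA 2 *If $V$ has a $\mathcal B$-tree and $M_{\text{worst}}(S,V)\le w$, then $|V|\le\binom m{\le w}$.*

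**Proof:** Fix an order within each block. For $J\subseteq\{1,\dots,m\}$, let $\sigma_J$ be the concatenation of the blocks $B_j$, $j\in J$, in increasing order of $j$. Call $J$ *hard* for $V$ if $M(\sigma_J,V)\ge|J|$. A hard set has at most $w$ members. It therefore suffices to show that at least $|V|$ hard sets can be formed from the indices that occur in the tree.

We use induction on the tree. For a single leaf, the empty set is hard. Otherwise, let $j$ be the index of the root, and let $V_0,V_1$ be the classes below its children. Let $\mathcal H_i$ be the family of sets that are hard for $V_i$ and use only indices from its subtree. All these indices exceed $j$. Every set in $\mathcal H_0\cup\mathcal H_1$ is hard for $V$.

If $J\in\mathcal H_0\cap\mathcal H_1$, then $\{j\}\cup J$ is also hard for $V$. Indeed, its sequence is $B_j$ followed by $\sigma_J$, and $V$ has exactly two restrictions to $B_j$. The adversary contradicts the learner at the first element where they differ, and completes $B_j$ according to the restriction so selected. The class of consistent functions is now exactly $V_0$ or exactly $V_1$. In either case the adversary can force $|J|$ more mistakes.

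We have found $|\mathcal H_0\cup\mathcal H_1|+|\mathcal H_0\cap\mathcal H_1|=|\mathcal H_0|+|\mathcal H_1|\ge|V_0|+|V_1|$ distinct hard sets. ■

When the blocks are singletons, the hard sets are the shattered sets and this is Pajor's induction. The gain comes from large blocks, since the bound depends only on the number of blocks.

### 3.2. Randomly Labeled Trees

For nodes $v\preceq u$ of a labeled complete tree, let
$$P(v,u)\triangleq\{x_t: v\preceq t\prec u\},\qquad P(u)\triangleq\{x_t:t\prec u\}.$$
Fix $1\le d<n$ and $0<p\le\frac12$. We attach random *data* to the nodes of the complete tree of depth $d$, from the root down, using fresh randomness at each node:

- An internal node $u$ receives a label $x_u$, uniformly distributed in $S\setminus P(u)$.
- A leaf $b$ receives a set $Q_b\subseteq S$ that contains each element independently with probability $p$.

The labels along a branch are distinct. We may thus define $c_b$ on $P(b)$ by (1), and on $S\setminus P(b)$ as the indicator of $Q_b$. The *random class* is $\mathcal C=\{c_b:b\in\{0,1\}^d\}$. By Theorem 1, it always satisfies $M_{\text{on-line}}(S,\mathcal C)=d$.

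A set $R$ of nodes is *closed* if it contains all prefixes of its members. If we condition on the data of a closed set, the remaining data are still generated by the two rules above. For $u\notin R$, let $\operatorname{ex}(R,u)$ be the shortest prefix of $u$ that is not in $R$. Such nodes are the *exits* of $R$, and there are at most $|R|+1$ of them. Let $R+u$ be the closed set obtained by adding to $R$ all prefixes of $u$, including $u$. Finally, let
$$\Delta\triangleq\lceil4\log n\rceil.$$

Suppose that for every closed $R$ and every $u\notin R$ we have an event $\mathcal E(R,u)$ that is determined by the data of $R+u$. Fix a closed set $R_0$ with $|R_0|\le d$. A sequence of nodes $u_1,\dots,u_t$ is a *chain from $R_0$* if, for each $i$, we have $u_i\notin R_{i-1}$ and $\mathcal E(R_{i-1},u_i)$ holds, where $R_i=R_{i-1}+u_i$. For $t<n$, the set $R_t$ has at most $(t+1)(d+1)\le n^2$ exits.

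LEMMA 3 *Assume that, for all $R$ and $u$ and all values of the data of $R$,*
$$\Pr[\mathcal E(R,u)\mid\text{data of }R]\le2^{-\Delta-(|u|-|\operatorname{ex}(R,u)|)}.\tag{2}$$
*Then the probability that there is a chain of length $n$ from $R_0$ is at most $n^{-n}$.*

**Proof:** Fix $u_1,\dots,u_t$ with $t<n$. The data of $R_t$ determine whether this sequence is a chain. Condition on data for which it is. An exit of $R_t$ has at most $2^i$ descendants at distance $i$, for $0\le i\le d$. By (2), the expected number of nodes that extend the chain is at most $n^2(d+1)2^{-\Delta}\le1/n$. By induction on $t$, the expected number of chains of length $n$ is at most $n^{-n}$. ■

## 4. Gaps between the Two Measures

We first construct classes with a large gap (Sections 4.1 and 4.2), and then show that the gap cannot be much larger (Section 4.3).

### 4.1. Classes with a Large Gap

THEOREM 4 *Let $n,d\ge1$ be integers and let $r\ge1$ be a real number with $16\,r\,2^r d\le n$. There is a class $\mathcal C$ on a set $S$ of $n$ elements such that $M_{\text{on-line}}(S,\mathcal C)=d$ and, for all $0<\epsilon\le1$,*
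$$M_{\text{worst}}(S,\mathcal C)\le(1+\epsilon)\frac dr+\frac{37}\epsilon\left(1+\frac{288\,r\,4^rd}n\right)\log n.$$

**Example:** For a large integer $r$, take $n=8^r$, $d=r^2$ and $\epsilon=1$. Then $M_{\text{on-line}}=r^2$ and $M_{\text{worst}}=O(r)$. The gap is quadratic, and the ratio is $\Omega(\log n)$. □

We prove the theorem using the random class of Section 3.2, with the parameters
$$q=2^r,\quad p=\frac1{2q},\quad\tau=\left\lfloor\frac n{16rq}\right\rfloor,\quad N=\lceil8qd\rceil,\quad h=\left\lceil\frac N\tau\right\rceil,\quad k=\left\lceil\frac dr\right\rceil+(h+1)\Delta.$$
The hypothesis gives $n\ge32$, $d\le\tau\le n/32$ and $N\le n$. The algorithm will cut the first $N$ elements of the sequence into $h$ windows of length at most $\tau$, and it will allow an expert $k$ mistakes.

Say that a leaf $b$ *fits* a set $Y\subseteq S$ if $c_b$ equals 1 on all of $Y$ and
$$|Y\cap P(u)|\le\frac{|u|}r+h\Delta\quad\text{for all }u\preceq b.\tag{3}$$

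LEMMA 4 *With positive probability, the following three properties hold.*

1. *For every node $v$ and every $Z\subseteq S$ with $|Z|\le2\tau$, there is a list $\Lambda(v,Z)$ of at most $n^2$ nodes with the following property. For every leaf $b\succeq v$, some $v'\in\Lambda(v,Z)$ satisfies $v\preceq v'\preceq b$ and*
$$|Z\cap P(v',u)|\le\frac{|u|-|v'|}r+\Delta\quad\text{whenever }v'\preceq u\preceq b.\tag{4}$$
2. *For every $Y\subseteq S$ with $|Y|=k$, fewer than $n$ leaves fit $Y$.*
3. *For every assignment of values to $N$ elements of $S$, fewer than $n$ of the functions $c_b$ agree with it.*

**Proof:** *Property 1.* Fix $v$ and $Z$, and let $R_0$ be the set of proper prefixes of $v$. For a closed $R$ and $u\notin R$, let $m=|u|-|\operatorname{ex}(R,u)|+1$ be the number of nodes of $R+u$ outside $R$. Let $\mathcal E(R,u)$ be the event that $u$ is internal and more than $m/r+\Delta$ of these $m$ nodes have their label in $Z$.

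For internal $u$, expose these labels from the top down. Each falls in $Z$ with conditional probability at most $2\tau/(n-d)\le1/(4rq)$. Their number $X$ in $Z$ therefore satisfies
$$\mathbb E\left[(2q)^X\mid\text{data of }R\right]\le\left(1+\frac1{2r}\right)^m\le2^{m/r}.$$
By Markov's inequality, the conditional probability of $\mathcal E(R,u)$ is at most
$$2^{m/r}(2q)^{-m/r-\Delta}\le2^{-m-\Delta},$$
so (2) holds. There are at most $4^n$ pairs $(v,Z)$. By Lemma 3, except with probability $(4/n)^n$, no pair has a chain of length $n$.

In that case, for each pair take a chain that cannot be extended, and let $R$ be its final closed set. Let $\Lambda(v,Z)$ be the list of the at most $n^2$ exits of $R$. Consider a leaf $b\succeq v$. Since $R$ contains only internal nodes, $v'=\operatorname{ex}(R,b)$ is defined. Since $R\supseteq R_0$, we have $v'\succeq v$. Inequality (4) is trivial for $u=v'$. If it failed for some $u$ with $v'\prec u\preceq b$, the parent of $u$ would extend the chain.

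*Property 2.* Fix $Y$, let $R_0=\emptyset$, and let $\mathcal E(R,u)$ be the event that $u$ is a leaf that fits $Y$. This event depends only on the data of the prefixes of $u$. To check (2), take a leaf $b\notin R$ and put $t=\operatorname{ex}(R,b)$. The data of $R$ determine $P(t)$. If (3) fails at $t$, then $b$ cannot fit $Y$. Otherwise, the set $Y'=Y\setminus P(t)$ satisfies
$$|Y'|\ge k-\frac{|t|}r-h\Delta\ge\frac{d-|t|}r+\Delta.$$

For $b$ to fit $Y$, each element of $Y'$ must either belong to $Q_b$ or be the label of one of the at most $d$ unexposed internal nodes on the branch. A prescribed element belongs to $Q_b$ with probability $p$, independently of everything else. It is the label of a prescribed node with probability at most $1/(n-d)$, whatever the labels above that node. Summing over all ways of choosing one option for each element, we bound the conditional probability by
$$\left(p+\frac d{n-d}\right)^{|Y'|}\le q^{-|Y'|}\le2^{-(d-|t|)-\Delta}.$$
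Thus (2) holds. Any $n$ distinct leaves that fit $Y$ form a chain. By Lemma 3 and a union bound over $Y$, Property 2 fails with probability at most $(2/n)^n$.

*Property 3.* Condition on all the labels $x_u$, and fix an assignment to $N$ elements. The functions $c_b$ agree with it independently, each with probability at most $(1-p)^{N-d}\le e^{-7d/2}\le32^{-d}$. There are at most $3^n$ assignments and at most $2^{dn}$ sets of $n$ leaves. Hence Property 3 fails with probability at most $3^n16^{-dn}\le(3/16)^n$.

Since $n\ge32$, the three failure probabilities sum to less than 1. ■

### 4.2. An Off-line Algorithm

Fix data with the properties of Lemma 4, and fix an order on each of the lists of nodes or leaves described there. For the next lemma, assume that $k\le d$.

Given an ordering $\sigma$ of $S$, cut its first $N$ elements into consecutive *windows* $W_1,\dots,W_h$, each of size at most $\tau$. An expert is specified by its *advice*, which consists of $h$ numbers in $\{1,\dots,n^2\}$ and a final number in $\{1,\dots,n\}$. Each number selects an entry of a list. If the entry does not exist, the expert predicts 0 from then on. The expert keeps a node $v$, initially the root, and a set $Y$, initially empty.

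- *First stage.* At the start of the window $W_i$, replace $v$ by the entry of $\Lambda(v,Y\cup W_i)$ selected by the $i$-th number. Then treat the elements $x\in W_i$ in order. If $x=x_u$ for some $u\prec v$, predict the bit of $v$ in position $|u|+1$. Otherwise predict 0, and add $x$ to $Y$ if this is wrong. The stage ends as soon as $|Y|=k$ or the last window is finished.
- *Second stage.* If $|Y|=k$, form the list of leaves that fit $Y$. Otherwise, form the list of leaves whose functions agree with the first $N$ labels. Select a leaf using the final number, and predict according to its function from now on.

The lists of the first stage are defined because $|Y\cup W_i|\le k+\tau\le2\tau$. It is in choosing these lists that the expert uses its advance knowledge of the sequence.

LEMMA 5 *For every target $c_b$, some expert makes no false positives and at most $k$ false negatives.*

**Proof:** Choose the advice window by window, so that each new value of $v$ is the node $v'$ that Property 1 provides for $b$. Then $v\preceq b$ throughout, and all predictions on $P(v)$ are correct. The mistakes of the first stage are exactly the at most $k$ elements of $Y$, and they are all false negatives.

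By Properties 2 and 3, the list of the second stage has fewer than $n$ entries. It remains to show that $b$ is on this list, for then the final number can select $b$ and there are no further mistakes. This is clear if the first stage ends with $|Y|<k$.

Suppose that the first stage ends in the window $W_i$ with $|Y|=k$. The function $c_b$ equals 1 on $Y$, so we need only verify (3). For $j\le i$, let $v_j$ be the node chosen at the start of $W_j$, and let $Z_j$ be the value of $Y\cup W_j$ at that moment. Put $v_{i+1}=b$, so that $v_1\preceq\dots\preceq v_{i+1}$.

No element of $P(v_1)$ ever enters $Y$. An element of $P(v_j,v_{j+1})$ cannot enter $Y$ after the window $W_j$, and every element that enters $Y$ by the end of $W_j$ belongs to $Z_j$. The final set $Y$ therefore satisfies
$$Y\cap P(v_j,v_{j+1})\subseteq Z_j\qquad(1\le j\le i).$$

Now let $u\preceq b$. For each $j\le i$ with $v_j\prec u$, let $u_j$ be the shorter of $u$ and $v_{j+1}$. The set $P(u)$ is covered by $P(v_1)$ and the sets $P(v_j,u_j)$. Summing (4) over these at most $h$ values of $j$ gives
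$$|Y\cap P(u)|\le\sum_j|Z_j\cap P(v_j,u_j)|\le\sum_j\left(\frac{|u_j|-|v_j|}r+\Delta\right)\le\frac{|u|}r+h\Delta.$$
Hence $b$ fits $Y$. ■

**Proof of Theorem 4:** We already know that $M_{\text{on-line}}(S,\mathcal C)=d$. If $k\le d$, then Lemmas 5 and 1, with $H=n^{2h+1}$, give
$$M_{\text{worst}}(S,\mathcal C)\le(1+\epsilon)k+\frac{15}\epsilon\,h\log n.$$
If $k>d$, the same inequality holds because $M_{\text{worst}}(S,\mathcal C)\le d$. Since $\Delta\le5\log n$, we have $k\le d/r+11h\log n$. The right-hand side is thus at most $(1+\epsilon)d/r+(37/\epsilon)h\log n$. Finally, $N\le9qd$ and $\tau\ge n/(32rq)$, so $h\le1+288\,rq^2d/n$. ■

### 4.3. An Upper Bound on the Gap

Theorem 4 ceases to be useful when $2^r$ reaches $\sqrt n$. We now show that the same limit applies to every class. The idea is to replace the $n$ elements counted in Theorem 2 by roughly $d\sqrt n$ blocks.

THEOREM 5 *For every class $\mathcal C$ on a set $S$ of $n$ elements,*
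$$M_{\text{on-line}}(S,\mathcal C)\le M_{\text{worst}}(S,\mathcal C)\cdot\left(\tfrac12\log n+\tfrac32\log\log(n+1)+6\right).$$

**Proof:** Let $d=M_{\text{on-line}}(S,\mathcal C)$ and $w=M_{\text{worst}}(S,\mathcal C)$. We may assume that $d\ge1$, and then $w\ge1$. Put
$$\rho=\frac dw\ge1,\qquad L=\lceil2\sqrt{\rho n}\,\rceil.$$
By Theorem 1 there is a shattered tree of depth $d$. Fix its labels $x_u$ and functions $c_b\in\mathcal C$ satisfying (1). We shall construct a $\mathcal B$-tree for a large subclass of these $2^d$ functions.

*Step 1: cells of small diameter.* We use the sampling argument of (Blumer, Ehrenfeucht, Haussler & Warmuth, 1987). Draw $a_1,\dots,a_{dL}$ independently and uniformly from $S$. Two functions that differ on more than $2n/L$ elements agree on the whole sample with probability at most $(1-2/L)^{dL}\le e^{-2d}$. There are fewer than $4^d$ pairs, so we can fix a sample on which no such pair agrees.

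Partition the functions $c_b$ into *cells* according to their values on the sample, and choose a representative in each cell. Let $U_b$ be the set of elements on which $c_b$ differs from the representative of its cell. Then $|U_b|\le2n/L$.

*Step 2: isolating the labels of a branch.* Choose independent, uniformly random colorings $\chi_0,\dots,\chi_{d-1}:S\to\{1,\dots,L\}$, one for each level. Call $c_b$ *clean* if, for every $u\prec b$, no element of $U_b\setminus\{x_u\}$ has the same color as $x_u$ under $\chi_{|u|}$.

For a fixed $b$, these $d$ conditions are independent, and each fails with probability at most $2n/L^2\le1/(2\rho)$. By Bernoulli's inequality, $(1-1/(2\rho))^\rho\ge1/2$. Hence $c_b$ is clean with probability at least $2^{-d/\rho}=2^{-w}$. We can therefore fix colorings for which the class $V$ of clean functions has size at least $2^{d-w}$.

*Step 3: the tree of blocks.* Let $\mathcal B$ list the singletons $\{a_1\},\dots,\{a_{dL}\}$, then the $L$ color classes of $\chi_0$, then those of $\chi_1$, and so on. There are $2dL$ blocks.

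Split $V$ successively according to the values on $a_1,\dots,a_{dL}$, using the singleton blocks. This separates the cells. Within a cell, follow the shattered tree. At its node $u$, the remaining functions are the clean functions $c_b$ of the cell with $b\succeq u$. Split them according to the bit $b_{|u|+1}$, and use the block $B$ that is the color class of $x_u$ under $\chi_{|u|}$.

All these functions are clean, so they agree with the representative of the cell on $B\setminus\{x_u\}$. Two of them thus have the same restriction to $B$ if and only if they have the same value on $x_u$, and this value is $b_{|u|+1}$. The indices of the blocks increase along every branch. After omitting the splits in which one side is empty, we obtain a $\mathcal B$-tree for $V$.

*Step 4: counting.* By Lemma 2, and since $L\le3\sqrt{\rho n}$,
$$2^{d-w}\le|V|\le\binom{2dL}{\le w}\le(2e\rho L)^w\le\left(6e\,\rho^{3/2}\sqrt n\right)^w.$$
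Taking logarithms and dividing by $w$, we get $\rho\le\frac12\log n+\frac32\log\rho+\log(12e)$. Theorem 2 gives $\rho\le\log(n+1)$, and $\log(12e)<6$. ■

## 5. $M_{\text{worst}}$ vs. $M_{\text{on-line}}$ on $n$ Instances

It remains to choose the parameters in Theorem 4 and to compare the outcome with the upper bounds.

### 5.1. Sharp Estimates

THEOREM 6 *The largest ratio between the two mistake bounds satisfies*
$$\tfrac12\log n-\tfrac52\log\log n-O(1)\ \le\ G(n)\ \le\ \tfrac12\log n+\tfrac32\log\log n+O(1).$$

**Proof:** The upper bound follows from Theorem 5. For the lower bound, let $n$ be large and take
$$r=\tfrac12\log n-\tfrac52\log\log n,\qquad d=\lceil\log^4n\rceil,\qquad\epsilon=1/\log n.$$
The hypothesis of Theorem 4 holds. Since $4^r=n/\log^5n$, we have $r4^rd/n\le1$, so the second term in the bound of Theorem 4 is $O(\log^2n)$. On the other hand, $d/r\ge2\log^3n$. Hence $M_{\text{worst}}\le(1+O(1/\log n))\,d/r$, and the ratio is at least $r-O(1)$. ■

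THEOREM 7 *For every $0<\gamma<1$ there is a constant $K\ge2$ such that, if $n\ge2$ and $K\log n\le w\le n/K$, then*
$$(1-\gamma)\,w\ell\le D(n,w)\le(1+\gamma)\,w\ell,\qquad\text{where }\ \ell=\min\left\{\tfrac12\log n,\ \log\frac nw\right\}.$$

**Proof:** The hypothesis implies $n\ge K^2$ and $\ell\ge\log K$. So $n$ and $\ell$ are as large as we wish when $K$ is large.

Theorem 2 gives $D(n,w)\le w(\log(n/w)+\log e)$, and Theorem 5 gives $D(n,w)\le w(\frac12\log n+O(\log\log n))$. Together they yield the upper bound.

For the lower bound, let
$$\epsilon=\gamma/4,\qquad r=(1-\epsilon)\ell,\qquad d=\lfloor(1-2\epsilon)wr\rfloor.$$
For large $K$ we have $r,d\ge1$ and
$$16\,r\,2^rd\le16\,\ell^2\,2^{-\epsilon\ell}\cdot2^\ell w\le n,$$
so Theorem 4 applies. Moreover, $4^r\le n^{1-\epsilon}$, and hence $r4^rd/n\le wn^{-\epsilon}\log^2n$. The resulting class satisfies
$$M_{\text{worst}}\le(1-\epsilon)w+\frac{37}\epsilon\left(\frac1K+288\,n^{-\epsilon}\log^3n\right)w,$$
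which is at most $w$ for large $K$. Thus $D(n,w)\ge d\ge(1-3\epsilon)w\ell-1\ge(1-\gamma)w\ell$. ■

### 5.2. A Bound for All Parameters

THEOREM 8 *For all $1\le w\le n$,*
$$D(n,w)=\Theta\left(\min\left\{w^2,\ w\log\frac{2n}w\right\}\right).$$

**Proof:** The upper bound follows from Theorems 2 and 3.

For the lower bound, let $K$ be the constant of Theorem 7 for $\gamma=1/2$. If $w>n/K$, or if $w$ is smaller than any fixed constant, the inequality $D(n,w)\ge w$ suffices. So assume that $w$ is large and $w\le n/K$.

If $w\ge K\log n$, then Theorem 7 and $\ell\ge\frac12\log(n/w)$ give
$$D(n,w)\ge\tfrac14w\log\frac nw.\tag{5}$$
This is enough, because $n/w\ge2$.

If $w<K\log n$, let $n'=\lfloor2^{w/K}\rfloor\le n$. Since $w$ is large, $n'\ge Kw\,2^{w/(2K)}$. Hence $K\log n'\le w\le n'/K$, and (5) applies with $n'$ in place of $n$. We conclude that $D(n,w)\ge D(n',w)\ge w^2/(8K)$. ■

COROLLARY 1 *For all $1\le d\le n$, the minimum of $M_{\text{worst}}(S,\mathcal C)$ over the classes on $n$ elements with $M_{\text{on-line}}(S,\mathcal C)=d$ is*
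$$\Theta\left(\sqrt d+\frac d{\log(2n/d)}\right).$$

**Proof:** Consider such a class, with $M_{\text{worst}}=w$, and let $\rho=d/w$. Theorem 3 gives $w=\Omega(\sqrt d)$. Theorem 2 gives $\rho\le\log(en/d)+\log\rho$. As $\log\rho\le2\rho/3$, we get $\rho\le3\log(en/d)$. This proves the lower bound.

For the upper bound, let $w=\lceil K'(\sqrt d+d/\log(2n/d))\rceil$ for a large constant $K'$. If $w\ge d$, use the class of all functions on $d$ elements, extended by zeros. Otherwise, both $w^2$ and $w\log(2n/w)$ are at least $K'd$, so $D(n,w)\ge d$ by Theorem 8. Take a class that attains $D(n,w)$ and keep $2^d$ functions that shatter a tree of depth $d$. This subclass has $M_{\text{on-line}}=d$ and $M_{\text{worst}}\le w$. ■

## 6. Discussion

Knowing the order of $n$ instances can reduce the number of mistakes by a factor of $(\frac12+o(1))\log n$, and by no more. We have determined the order of magnitude of $D(n,w)$ for all parameters, and its leading constant for $\log n\ll w\ll n$. Our arguments do not give the leading constant when $w=O(\log n)$ or $w=\Omega(n)$. They also leave open the size of the second-order term of $G(n)$.

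The classes of Theorem 4 come from a probabilistic argument, and we have ignored running time. In the example of Section 4.1, an instance can be written with only $3\sqrt d$ bits. It would be interesting to find an explicit class with these parameters, together with an efficient off-line learner. We also do not know the constant that replaces $\frac12$ when the learners are randomized.

## Notes

1. The adversary in the lower bound of Chase et al. uses a *sequence* of only $2^{O(\sqrt d)}$ elements. This is a different matter from the size of the set $S$ in their separation, which must contain all the labels of a shattered tree of depth $d$.
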